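# ARMIJO-TYPE INERTIAL SUBGRADIENT EXTRAGRADIENT METHODS FOR MINIMUM-NORM SOLUTIONS CAN FAIL WITHOUT UNIFORM CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, two strongly convergent Armijo-type methods of Tan and Li are studied for operators that are not uniformly continuous. Given an infinite-dimensional real Hilbert space, admissible parameters, starting points, and $\varepsilon\in(0,1)$, we construct a $C^\infty$ strongly convex function with sequentially weakly continuous gradient on which the method fails: the minimizer has norm one, but $\limsup\|x_n\|\le\varepsilon$. We also measure the failure. If a continuous $m$-strongly monotone operator has a modulus of continuity tending to $\delta$ at zero, then the asymptotic error is at most a constant times $\delta/m$. In infinite dimensions, this order is attained for every $\delta>0$ and all small $m$. The best constant is determined for unconstrained problems when the second step size is at least the first, and over all feasible sets when the two are equal.

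*2020 Mathematics Subject Classification.* Primary: 47J20, 47J25; Secondary: 65K15.

*Key words and phrases.* Variational inequality, subgradient extragradient method, Armijo rule, uniform continuity, lower bound.

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed, and convex, and $Proj_{\mathcal C}$ is the metric projection. We call a mapping $Q:\mathcal H\to\mathcal H$:

1. *$m$-strongly monotone*, where $m>0$, if $\langle Qx-Qy,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$;
2. *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Qx_n\rightharpoonup Qx$;
3. *uniformly continuous up to $\delta$*, where $0\le\delta<\infty$, if $\lim_{t\downarrow0}\sup_{\|x-y\|\le t}\|Qx-Qy\|\le\delta$.

For $\delta=0$, property 3 is uniform continuity. For any $\delta$, subdividing segments shows that it makes $Q$ bounded on bounded sets.

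We consider the problem
$$\text{find }x^\dagger\in\mathcal C\text{ such that }\langle Qx^\dagger,x-x^\dagger\rangle\ge0,\quad\forall x\in\mathcal C.\tag{VIP}$$
It has exactly one solution when $Q$ is continuous and strongly monotone.

The extragradient method [8] and the subgradient extragradient method [3] were designed for Lipschitz operators. Backtracking [7] removes the need to know the Lipschitz constant and also applies to non-Lipschitz operators. In Hilbert spaces, the convergence theorems then usually assume some form of uniform continuity; see Tseng [17], Denisov et al. [4], Thong et al. [16], and Cai et al. [2]. The recent adaptive methods in [11, 13] need only local Lipschitz continuity, but are analyzed in finite dimensions. Other recent schemes for non-Lipschitz problems appear in [9, 14].

Tan and Li [15] combined the line search of [2] with inertia, two different step sizes, and a Halpern-type [5] anchor at the origin. Their method is the following. We also allow $\rho=0$.

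---

**Algorithm 1.1** (Algorithm 2.3 of Tan and Li [15])

**Initialization:** Fix $\rho\ge0$, $\zeta>0$, $\ell,\mu\in(0,1)$, $\phi\in(0,2/(1+\mu))$, and $x_0,x_1\in\mathcal H$. Fix $\theta_n\in(0,1)$ and $\epsilon_n>0$ with
$$\theta_n\to0,\qquad\textstyle\sum_n\theta_n=\infty,\qquad\epsilon_n/\theta_n\to0.\tag{1.1}$$

**Step 1.** Put $v_n=(1-\theta_n)(x_n+\rho_n(x_n-x_{n-1}))$, where $\rho_n=\min\{\rho,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\rho_n=\rho$ if $x_n=x_{n-1}$.

**Step 2.** For $\chi=\zeta,\zeta\ell,\zeta\ell^2,\dots$, form
$$d=Proj_{\mathcal C}(v_n-\chi Qv_n),\qquad z=Proj_T(v_n-\phi\chi Qd),$$
where $T=\{x:\langle v_n-\chi Qv_n-d,x-d\rangle\le0\}$. Accept the first $\chi$ for which
$$\chi\langle Qd-Qv_n,d-z\rangle\le\frac\mu2\left(\|v_n-d\|^2+\|d-z\|^2\right).\tag{1.2}$$

**Step 3.** Denote the accepted $\chi,d,z$ by $\chi_n,d_n,x_{n+1}$. Return $d_n$ if $v_n=d_n$ or $Qd_n=0$. Otherwise, continue with $n+1$.

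---

Algorithm 2.4 of [15] with parameters $(\zeta,\mu,\phi)$ is Algorithm 1.1 with the admissible parameters $(\phi\zeta,\phi\mu,1/\phi)$. Our results therefore apply to both methods.

Theorems 2.15 and 2.16 of [15] give strong convergence to the minimum-norm solution of a solvable (VIP) when $Q$ is pseudomonotone, sequentially weakly continuous, and uniformly continuous. Continuity alone makes the line search terminate, so it is natural to ask whether uniformity is needed. We know of no earlier result that decides this for these methods.

We show that uniformity cannot be dropped in any infinite-dimensional space, even for gradients of smooth strongly convex functions (Theorem 3.1). For continuous strongly monotone operators that are uniformly continuous up to $\delta$, we prove upper and lower bounds of the same order on the asymptotic error (Theorems 2.2 and 2.5).

The upper bound adapts the standard argument with the last rejected step, used in [2, 4, 17]. For the lower bound, we first plan a run and then fit an operator to it, in the spirit of the resisting oracles of [10]. The operator thus depends on the parameters and starting points. We also use the power method and the classical gliding hump argument (see [1]).

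The following two facts are known; see [4] and [12].

**Lemma 1.1.** (i) *For $v,g\in\mathcal H$, the function $\chi\mapsto\|v-Proj_{\mathcal C}(v-\chi g)\|/\chi$ is nonincreasing on $(0,\infty)$.*

(ii) *Under (1.1), if $\pi_1\ge0$ and $\pi_{n+1}=(1-\theta_n)\pi_n+\epsilon_n$, then $\pi_n\to0$.*

## 2. Main results

In this section, we bound the asymptotic error of Algorithm 1.1 from both sides. Put
$$\alpha=\phi(2-\mu\phi),\qquad\beta=2(1-\phi)(1-\mu\phi),\qquad\gamma=\mu\left(1+(1-\phi)^2\right),$$
and
$$c_*=\sqrt{\frac\alpha\gamma}=\sqrt{\frac{\phi(2-\mu\phi)}{\mu(1+(1-\phi)^2)}}.\tag{2.1}$$
The range of $\phi$ gives $q:=|1-\phi|+\mu\phi<1$. In particular, $\mu\phi<1$ and $|\beta|\le2$.

### 2.1. An upper bound for strongly monotone operators

Define
$$\bar c=\begin{cases}c_*,&\text{if }\phi=1,\text{ or if }\mathcal C=\mathcal H\text{ and }\phi\ge1;\\ 1/\mu,&\text{otherwise.}\end{cases}$$
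We begin with a single trial of the line search.

**Lemma 2.1.** *Let $Q$ be continuous and $m$-strongly monotone. For a trial in Step 2 at $v=v_n$, put $a=v-d$ and $e=\chi(Qv-Qd)$.*

(i) *If (1.2) holds, then*
$$\|z-x^\dagger\|^2\le\|v-x^\dagger\|^2-(1-q)\|a\|^2-2\phi m\chi\|d-x^\dagger\|^2.$$

(ii) *If $\mathcal C=\mathcal H$, then (1.2) fails if and only if*
$$\alpha\|e\|^2+\beta\langle e,a\rangle>\gamma\|a\|^2.\tag{2.2}$$

(iii) *If (1.2) fails, then $\|a\|/\chi<\bar c\,\|Qv-Qd\|$.*

(iv) *The line search terminates.*

*Proof.* Put $b=z-d$ and $g=a-\chi Qv$. Then (1.2) reads $\langle e,b\rangle\le\frac\mu2(\|a\|^2+\|b\|^2)$. By the definition of $z$, there is $t\ge0$ such that
$$a-b=\phi\chi Qd+tg,\qquad\langle g,b\rangle\le0,\qquad t\langle g,b\rangle=0.$$
Hence $b=(1-\phi)a+\phi e+(\phi-t)g$, and
$$\|b\|^2\le(1-\phi)\langle a,b\rangle+\phi\langle e,b\rangle.\tag{2.3}$$

(i) Inequalities (1.2) and (2.3) give $\|b\|^2\le\frac q2(\|a\|^2+\|b\|^2)$, so $\|b\|^2\le q\|a\|^2$. We also have $\langle g,d-x^\dagger\rangle\ge0$ and $\langle Qd,d-x^\dagger\rangle\ge m\|d-x^\dagger\|^2$. Insert these in
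$$\|z-x^\dagger\|^2-\|v-x^\dagger\|^2=\|b\|^2-\|a\|^2-2\langle a-b,d-x^\dagger\rangle.$$

(ii) Here $g=0$. Substitute $b=(1-\phi)a+\phi e$ in (1.2) and expand.

(iii) Failure gives $2\|e\|\|b\|>\mu(\|a\|^2+\|b\|^2)$, so $\|a\|<\|e\|/\mu$. If $\phi=1$, then $\|b\|\le\|e\|$ by (2.3), and therefore
$$\mu\|a\|^2<2\|e\|\|b\|-\mu\|b\|^2\le(2-\mu)\|e\|^2.$$
If $\mathcal C=\mathcal H$ and $\phi\ge1$, use (2.2) with $\beta\le0$ and $\langle e,a\rangle\ge0$.

(iv) Suppose that every trial fails. Then $a\ne0$ at $\chi=\zeta$, so $\|a\|/\chi$ is bounded away from zero by Lemma 1.1(i). As $\chi\to0$, we have $d\to Proj_{\mathcal C}v$, so $\|Qv-Qd\|$ is bounded. By (iii), $a\to0$. Continuity and (iii) now give $\|a\|/\chi\to0$, a contradiction. □

**Theorem 2.2.** *Let $Q$ be continuous, $m$-strongly monotone, and uniformly continuous up to $\delta$. Then Algorithm 1.1 either returns $x^\dagger$ or generates a sequence with*
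$$\limsup_{n\to\infty}\|x_n-x^\dagger\|\le\bar c\,\frac\delta m.$$

*Proof.* A returned point solves (VIP), so assume that the run is infinite. By Lemma 2.1(i),
$$\|x_{n+1}-x^\dagger\|\le\|v_n-x^\dagger\|\le(1-\theta_n)\|x_n-x^\dagger\|+\theta_n\|x^\dagger\|+\epsilon_n.$$
Thus $\{x_n\}$, $\{v_n\}$, and $\{Qv_n\}$ are bounded, and $\|v_n-x_n\|\to0$.

Fix $D>\bar c\delta/m$. Suppose that, along a subsequence, $\|v_n-x^\dagger\|\ge D$ and $\|v_n-d_n\|\to0$. Put
$$\chi_n'=\min\{\zeta,\chi_n/\ell\},\qquad d_n'=Proj_{\mathcal C}(v_n-\chi_n'Qv_n),\qquad a_n=v_n-d_n'.$$
Lemma 1.1(i) gives $\|a_n\|\le\|v_n-d_n\|/\ell\to0$. Either $\chi_n'=\zeta$ or the trial $\chi_n'$ was rejected. Hence $\limsup\|a_n\|/\chi_n'\le\bar c\delta$ along the subsequence, by Lemma 2.1(iii). The projection inequality and $\langle Qx^\dagger,d_n'-x^\dagger\rangle\ge0$ yield
$$m\|v_n-x^\dagger\|^2\le\langle Qv_n-Qx^\dagger,v_n-x^\dagger\rangle\le\|Qv_n-Qx^\dagger\|\|a_n\|+\frac{\|a_n\|}{\chi_n'}\|d_n'-x^\dagger\|.$$
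Dividing by $\|v_n-x^\dagger\|$ and passing to the limit gives $mD\le\bar c\delta$, a contradiction.

By Lemma 2.1(i), there is therefore $\kappa>0$ such that, for all large $n$ with $\|v_n-x^\dagger\|\ge D$,
$$\|x_{n+1}-x^\dagger\|^2\le\|x_n-x^\dagger\|^2-\kappa.$$
For the other large $n$, we have $\|x_{n+1}-x^\dagger\|<D$. It follows that $\|x_n-x^\dagger\|<D$ eventually. □

### 2.2. A lower bound in infinite-dimensional spaces

Let $\dim\mathcal H=\infty$, $\mathcal C=\mathcal H$, and $\varepsilon\in(0,1)$. The planned run mixes rare full steps with many very short ones. The full steps amplify a small component of the iterate, which tends to zero weakly but not in norm. Because of this component, a smooth operator can force all the short steps. During the short steps, the anchor undoes the progress made by the full ones.

We take $\zeta=1$ for now and rescale in the proof of Theorem 2.5. Write
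$$\mathcal H=X\oplus Y,\qquad X=W\oplus\mathbb R\oplus U,$$
where $U$ and $Y$ are copies of $\ell^2$ and $x_0,x_1\in W$. Points of $X$ are written $(w,s,u)$, with $u=(u^k)_{k\ge1}$. Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $0\le\sigma'\le2$.

Let $P(t)=1-\phi t+\phi t^2$. Choose $1<\lambda_1<\lambda_2<\dots<\Lambda<2$ with $\ell\Lambda<1$ and $P(\Lambda)\le2$. The numbers $p_k=P(\lambda_k)$ increase strictly and lie in $(1,2]$. With $c_0=\min\{\lambda_1-1,1-\ell\Lambda\}$,
$$c_0\le|1-\chi\lambda_k|\le1\quad\text{for all }k\text{ and all }\chi\in\{1,\ell,\ell^2,\dots\}.\tag{2.4}$$
Let $A=\operatorname{diag}(\lambda_k)$ on $U$. Fix $\eta\in U$ with positive coordinates and $\|\phi A\eta\|=1$.

Choose $\nu\in(0,1/2)$, and then $\Gamma$, so that
$$\alpha\nu^2+2\nu\le\gamma,\qquad(\gamma+2\nu)(1+\nu)^2(1-\varepsilon)^2<\gamma,\tag{2.5}$$
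$$\nu\Gamma\ge4(9+3\|\eta\|),\qquad\phi\Gamma\ge256(1+\|\eta\|).\tag{2.6}$$
Finally, put
$$c_1=\frac{\phi\Gamma}{16},\qquad c_2=\frac{2\phi\Gamma}{\sqrt{p_1}-1},\qquad m_0=\min\left\{\frac\nu2,\frac{\varepsilon\Gamma}{4c_2+4}\right\}.$$
These constants depend only on $\varepsilon,\ell,\mu,\phi$. For $0<m\le m_0$, define $G:X\to X$ by
$$G(w,s,u)=(mw,\ ms-\Gamma-h,\ Au+h\eta),\qquad h=\sigma(2-s+\langle\eta,u\rangle).$$
This operator is smooth, Lipschitz, and sequentially weakly continuous, and it vanishes at $(0,\Gamma/m,0)$. It is the gradient of
$$F_0(w,s,u)=\frac m2(\|w\|^2+s^2)-\Gamma s+\frac12\langle Au,u\rangle+\int_0^{2-s+\langle\eta,u\rangle}\sigma(t)\,dt,$$
whose last term is convex.

Given steps $\chi_n\in\{1,\ell,\ell^2,\dots\}$, the *planned run* is defined by Step 1 and
$$d_n=v_n-\chi_nGv_n,\qquad x_{n+1}=v_n-\phi\chi_nGd_n.$$
The *trial points* of iteration $n$ are $v_n-\chi Gv_n$ for $\chi=1,\ell,\dots,\chi_n$. Those with $\chi>\chi_n$ are called *skipped*.

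**Lemma 2.3.** *There are an index $N$ and steps $\chi_n$ for which the planned run has the following properties.*

(i) $\limsup_n\|x_n\|\le\varepsilon\Gamma/m$.

(ii) *For every $n$ and every trial point $d$ of iteration $n$,*
$$\|Gv_n\|\ge\Gamma/2,\qquad\|Gv_n-Gd\|\le\nu\|Gv_n\|.$$
*For $n>N$, also $\|Gv_n\|\le(1+\nu)\Gamma$.*

(iii) *The $U$-components of the points $v_n$ and of the trial points, listed in order, converge weakly to zero. For skipped points with $n>N$, they have norm at least $c_0$.*

(iv) *No skipped point has the same $U$-component as any $v_n$ or $d_n$.*

*Proof.* Write $x_n=(w_n,s_n,u_n)$ and $v_n=(\hat w_n,\hat s_n,\hat u_n)$. Since $0<P\le1$ on $[0,1]$, every choice of steps gives
$$\|w_{n+1}\|\le\|\hat w_n\|\le\pi_{n+1}\to0,$$
where $\pi_n$ is as in Lemma 1.1(ii) with $\pi_1=\|x_1\|$.

Let $\tau\in(0,1/10]$ be small in terms of the constants above. Choose $N$ so that $\theta_n\le\tau$, $\epsilon_n\le\tau\theta_n$, and $\pi_n\le1$ for $n\ge N$. Define the steps as follows.

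- For $n<N$, take $\chi_n=\bar\chi$, a sufficiently small power of $\ell$. Take $\chi_N=1$.
- For $n>N$ with $\|\hat u_n\|<1$, take the *full step* $\chi_n=1$.
- For $n>N$ with $\|\hat u_n\|\ge1$, take the *short step* given by the largest power of $\ell$ not exceeding $\epsilon_n$.

We claim that, for all $n>N$ and all $k$,
$$\tfrac12\le\|u_n\|\le2,\qquad c_1\|u_n\|^2\le s_n\le c_2\|u_n\|^{1/2},\tag{2.7}$$
$$u_n^k\ne0,\qquad|u_n^k-u_{n-1}^k|\le8|u_n^k|\,\|x_n-x_{n-1}\|.\tag{2.8}$$

*Start of the induction.* The $s$- and $u$-components of $x_0,x_1$ vanish, $\rho_n\le\rho$, and $0\le h\le1$. Hence, for $n\le N$, the numbers $s_n$, $\hat s_n$, $u_n^k/\eta^k$, and $\hat u_n^k/\eta^k$ tend to zero with $\bar\chi$, uniformly in $k$. For small $\bar\chi$, we then have $h=1$ at $v_N$ and $h=0$ at $d_N$. Consequently, as $\bar\chi\to0$,
$$s_{N+1}\to\phi(\Gamma-m(\Gamma+1))\in[\phi\Gamma/2,\phi\Gamma],\qquad u_{N+1}^k/\eta^k\to\phi\lambda_k$$
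uniformly in $k$. Since $\|\phi A\eta\|=1$, we can fix $\bar\chi$ so that (2.7) and (2.8) hold at $N+1$. We also arrange that $|\hat s_n|\le1$ and $\|\hat u_n\|\le2$ for $n\le N$.

*The effect of Step 1.* Assume (2.7) and (2.8) at some $n>N$. Since $\rho_n\|x_n-x_{n-1}\|\le\epsilon_n$ and $s_n\ge c_1/4\ge1$,
$$\hat s_n=(1-\theta_n+O(\epsilon_n))s_n,\qquad\hat u_n^k=(1-\theta_n+O(\epsilon_n))u_n^k.\tag{2.9}$$
Here and below, the implied constants depend only on $\phi$ and $\Gamma$. For small $\tau$, all such factors lie in
$$I_n=[1-1.1\theta_n,\ 1-0.9\theta_n].$$
Any $f,f'\in I_n$ satisfy $f'^2\le f\le f'^{1/2}$. Thus multiplying $s$ and the coordinates of $u$ by factors in $I_n$ preserves the two-sided bound on $s$ in (2.7). In particular, that bound holds for $(\hat s_n,\hat u_n)$.

Moreover,
$$\tfrac14\le\|\hat u_n\|\le\|u_n\|,\qquad\hat s_n\ge c_1/8\ge2+2\|\eta\|,\qquad m\hat s_n\le\Gamma/2.$$
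So $h=0$ at $v_n$. A trial step increases $s$ and, by (2.4), does not increase $\|u\|$. Hence $h=0$ at all trial points, and
$$u_{n+1}^k=P(\chi_n\lambda_k)\hat u_n^k,\qquad s_{n+1}=\hat s_n+\phi\chi_n(1-m\chi_n)(\Gamma-m\hat s_n).\tag{2.10}$$

*A short step.* Since $\chi_n\le\epsilon_n$, (2.9) remains true with $s_{n+1}$ and $u_{n+1}^k$ on the left. As $\|u_n\|\ge\|\hat u_n\|\ge1$, this gives (2.7) at $n+1$. It also gives (2.8), because
$$|u_{n+1}^k-u_n^k|\le2\theta_n|u_{n+1}^k|,\qquad\|x_{n+1}-x_n\|\ge0.9\theta_n\|u_n\|\ge\theta_n/4.$$

*A full step.* For small $\tau$, we have $p_1(1-1.1\tau)\ge1$. Thus $u_{n+1}^k/u_n^k\ge1$ and
$$\tfrac12\le\|u_{n+1}\|\le2\|\hat u_n\|<2.$$
By (2.10), $\phi\Gamma/4\le s_{n+1}-\hat s_n\le\phi\Gamma$. Therefore $s_{n+1}\ge4c_1\ge c_1\|u_{n+1}\|^2$, and
$$s_{n+1}\le c_2\|\hat u_n\|^{1/2}+\phi\Gamma\le c_2\sqrt{p_1}\,\|\hat u_n\|^{1/2}\le c_2\|u_{n+1}\|^{1/2}.$$
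Also, $|u_{n+1}^k-u_n^k|\le|u_{n+1}^k|$ and
$$\|x_{n+1}-x_n\|\ge s_{n+1}-s_n\ge\phi\Gamma/4-3\tau c_2\ge1$$
for small $\tau$. This completes the induction.

(i) By (2.7), $\limsup\|x_n\|\le2c_2+2\le\varepsilon\Gamma/m$.

(ii) For every $n$, we have $m\hat s_n\le\Gamma/2$ and $\|\hat u_n\|\le2$. The first bound gives $\|Gv_n\|\ge\Gamma/2$. The $(w,s)$-component of $Gv_n-Gd$ has norm at most $m\|Gv_n\|+1$. Its $U$-component is
$$\chi A(A\hat u_n+h(v_n)\eta)+(h(v_n)-h(d))\eta,$$
which has norm at most $8+3\|\eta\|$. Now use $m\le\nu/2$ and (2.6). For $n>N$, we also have $\|Gv_n\|\le1+\Gamma+4\le(1+\nu)\Gamma$.

(iii) Let $J_n$ count the full steps with index in $(N,n)$, and let $\Theta_n=\sum_{N<j<n}\theta_j\to\infty$. By (1.1), (2.9), and (2.10), for each fixed $k$,
$$\log|u_n^k|=J_n\log p_k-(1+o(1))\Theta_n.$$
The coordinate $u_n^{k+1}$ is bounded, so $J_n\log p_{k+1}\le(1+o(1))\Theta_n$. Hence
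$$\log|u_n^k|\le-\left(1-\frac{\log p_k}{\log p_{k+1}}+o(1)\right)\Theta_n\to-\infty.$$
Thus $u_n\rightharpoonup0$. For $n>N$, the $U$-components of the trial points are $(I-\chi A)\hat u_n$, and points are skipped only when $\|\hat u_n\|\ge1$. Both assertions follow from (2.4) and (2.9).

(iv) All the $U$-components have the form $p(A)\eta$ for a polynomial $p$. This polynomial is unique, since the $\lambda_k$ are distinct and every $\eta^k\ne0$. It is zero for $v_1$, and it is the constant $-\chi$ for the trial points of iteration 1. By induction, for $n\ge2$ it has degree exactly $2n-3$ for $x_n$ and $v_n$, and exactly $2n-2$ for the trial points. Within one iteration, the leading coefficient of a trial point is proportional to $\chi$. So the $U$-components of the $v_n$ and of the trial points are all distinct. □

Let $\mathcal Z$ be the set of $U$-components of all $v_n$ and $d_n$. Note that $0\in\mathcal Z$. Let $\mathcal R_0$ and $\mathcal R_1$ be the sets of $U$-components of the skipped points with $n\le N$ and $n>N$, respectively. The next lemma supplies smooth functions that detect the skipped points.

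**Lemma 2.4.** *The coordinates of $U$ can be divided into consecutive finite blocks, with orthogonal projections $\Pi_j$, $j\ge1$, so that the functions*
$$\omega_j(u)=\sigma(4\|\Pi_ju\|/c_0-1)$$
*have the following properties.*

(i) *Every $u\in\mathcal R_1$ has $\omega_j(u)=1$ for some $j$.*

(ii) *Every point of $U$ has a neighborhood on which all but finitely many $\omega_j$ vanish.*

(iii) *There are $C^\infty$ functions $f_j:U\to\mathbb R$, $j\ge0$, that vanish on $\mathcal Z$ and satisfy*
$$f_0=1\text{ on }\mathcal R_0,\qquad f_j=1\text{ on }\mathcal R_1\cap\{\omega_j\ne0\}\quad(j\ge1).$$
*Each $f_j$ depends on finitely many coordinates, and its first and second derivatives are bounded by some $L_j<\infty$.*

*Proof.* Write $u_{\le k}$ and $u_{>k}$ for the head and tail of $u$, and put $k_0=0$. Given $k_j$, the set
$$S_j=\{u\in\mathcal R_1:\|u_{\le k_j}\|\ge c_0/2\}$$
is finite by Lemma 2.3(iii). Choose $k_{j+1}>k_j$ so that $\|u_{>k_{j+1}}\|\le c_0/2$ on $S_j$. The $j$th block is $(k_{j-1},k_j]$.

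(i) For $u\in\mathcal R_1$, take the first $j\ge1$ with $u\in S_j$. Then
$$\|\Pi_ju\|^2+\|\Pi_{j+1}u\|^2\ge c_0^2-c_0^2/4-c_0^2/4,$$
so one of these two norms is at least $c_0/2$.

(ii) Since $\Pi_ju\to0$, the ball of radius $c_0/8$ about $u$ will do.

(iii) Each set $S$ on which the value 1 is required is finite, by Lemma 2.3(iii), and disjoint from $\mathcal Z$, by Lemma 2.3(iv). In particular, $0\notin S$. Choose $k$ and $t>0$ with $\|u_{\le k}\|\ge2t$ on $S$. All but finitely many points of $\mathcal Z$ have $\|u_{\le k}\|\le t$. Take $k'\ge k$ so that the first $k'$ coordinates distinguish the remaining points from those of $S$. The projections of $S$ and $\mathcal Z$ to $\mathbb R^{k'}$ are then at positive distance, and a smooth compactly supported function on $\mathbb R^{k'}$ separates them. □

We can now prove the lower bound.

**Theorem 2.5.** *Let $\dim\mathcal H=\infty$, $\mathcal C=\mathcal H$, and $\varepsilon\in(0,1)$. Fix any admissible parameters and starting points for Algorithm 1.1. For every $\delta>0$ and every $0<m\le m_0/\zeta$, where $m_0$ depends only on $\varepsilon,\ell,\mu,\phi$, there is an operator $Q:\mathcal H\to\mathcal H$ such that:*

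(a) *$Q$ is $C^\infty$, $m$-strongly monotone, and sequentially weakly continuous;*

(b) *for some $L<\infty$, one has $\|Qx-Qy\|\le L\|x-y\|+\delta$ for all $x,y\in\mathcal H$;*

(c) *the algorithm never stops, and*
$$\|x^\dagger\|=(1-\varepsilon)c_*\frac\delta m,\qquad\limsup_{n\to\infty}\|x_n\|\le\varepsilon\|x^\dagger\|.$$

*In particular, no weak cluster point of $\{x_n\}$ solves (VIP), and*
$$\liminf_{n\to\infty}\|x_n-x^\dagger\|\ge(1-\varepsilon)^2c_*\frac\delta m.$$

*Proof.* Suppose that $\tilde Q$ is run with initial trial step 1, starting points $x_0/R,x_1/R$, and inertial bounds $\epsilon_n/R$. Then $Qx=(R/\zeta)\tilde Q(x/R)$, run with the original data, produces $R$ times the same iterates. This change multiplies $m$ by $1/\zeta$ and $\delta$ by $R/\zeta$. We may therefore assume that
$$\zeta=1,\qquad\delta=\frac{\Gamma}{(1-\varepsilon)c_*}.$$

For $j\ge1$, put
$$\psi_j=\sin\left(\frac\pi2\omega_j\right)\prod_{1\le i<j}\cos\left(\frac\pi2\omega_i\right),\qquad\psi=(\psi_j)_{j\ge1}.$$
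Then $\psi_j\ge0$ and $\|\psi\|^2=1-\prod_j\cos^2(\pi\omega_j/2)\le1$, with equality on $\mathcal R_1$. The map from finitely many spherical coordinates to the unit sphere has orthogonal partial derivatives of norm at most 1. Each $\omega_j$ is an $(8/c_0)$-Lipschitz function of $\Pi_ju$. Hence $\psi$ is Lipschitz with constant $L_\psi=4\pi/c_0$.

Set $\psi_0\equiv1$ and $K_j=\delta$ for $j\ge1$. Choose $K_0>0$ with
$$\alpha K_0^2>(\gamma+2\nu)\max_{n\le N}\|Gv_n\|^2.$$
Choose $r_j>0$ with $\sum_{j\ge0}K_jr_jL_j^2\le1/2$, and put $M=1+\delta^2L_\psi^2$. For $x=(w,s,u)\in X$ and $t=(t_j)_{j\ge0}\in Y$, define
$$Q(x,t)=(Gx,\ Mt+B(u,t)),\qquad B_j(u,t)=K_j\psi_j(u)\,\sigma\!\left(f_j(u)+\frac{t_j}{r_j}\right).$$

(a) Locally, only finitely many $B_j$ are nonzero, so $Q$ is $C^\infty$. The map $B$ is bounded, and each $B_j$ is a continuous function of finitely many coordinates. Hence $Q$ is sequentially weakly continuous.

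For a direction $(\xi,y)\in U\oplus Y$,
$$\langle DB(\xi,y),y\rangle=\sum_jK_j\sigma\,(D\psi_j\xi)y_j+\sum_jK_j\psi_j\sigma'\left((Df_j\xi)y_j+\frac{y_j^2}{r_j}\right),$$
where $\sigma$ and $\sigma'$ are evaluated at $f_j(u)+t_j/r_j$. The first sum is at least
$$-\delta L_\psi\|\xi\|\|y\|\ge-\tfrac14\|\xi\|^2-\delta^2L_\psi^2\|y\|^2.$$
Completing squares shows that the second is at least
$$-\tfrac12\sum_jK_jr_jL_j^2\|\xi\|^2\ge-\tfrac14\|\xi\|^2.$$
Since $A\ge I$, the quadratic form of $DQ$ in a direction $(w',s',\xi,y)$ is at least
$$m(\|w'\|^2+s'^2)+\tfrac12\|\xi\|^2+\|y\|^2.$$
As $m\le1/4$, the operator $Q$ is $m$-strongly monotone.

(b) The maps $G$ and $B_0$ are Lipschitz. Since $0\le\sigma\le1$,
$$\left\|(B_j(u,t)-B_j(u',t'))_{j\ge1}\right\|\le\delta\|\psi(u)-\psi(u')\|+\delta\|\psi(u')\|\le\delta L_\psi\|u-u'\|+\delta.$$

(c) We have $B(u,0)=0$ for $u\in\mathcal Z$. Thus $x^\dagger=(0,\Gamma/m,0,0)$, which has the stated norm, and $Q=(G,0)$ at all planned points $v_n,d_n$.

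Suppose that the algorithm has followed the plan up to $v_n$. Its trial points are then the planned ones. At a skipped point $d$, we have $\|B\|\ge K_0$ if $n\le N$ and $\|B\|\ge\delta$ if $n>N$. Note that $\alpha\delta^2=\gamma\Gamma^2/(1-\varepsilon)^2$. The choice of $K_0$, (2.5), and Lemma 2.3(ii) therefore give, in both cases,
$$\alpha\|B\|^2>(\gamma+2\nu)\|Gv_n\|^2.$$
In Lemma 2.1, $a=\chi(Gv_n,0)$ and $e=\chi(Gv_n-Gd,-B)$. Hence
$$\alpha\|e\|^2+\beta\langle e,a\rangle\ge\chi^2\left(\alpha\|B\|^2-2\nu\|Gv_n\|^2\right)>\gamma\|a\|^2,$$
and $d$ is rejected.

At $d_n$, we have $\|e\|\le\nu\|a\|$, so the trial is accepted by (2.5). Both $Qv_n$ and $Qd_n$ are nonzero by Lemma 2.3(ii), so the algorithm does not stop. By induction, it follows the entire plan. Lemma 2.3(i) completes the proof. □

**Remark 2.6.** Suppose that $\dim\mathcal H=\infty$. Take the supremum of
$$\frac m\delta\limsup_{n\to\infty}\|x_n-x^\dagger\|$$
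over $m,\delta>0$ and the operators of Theorem 2.2, counting a finite run as zero. By Theorems 2.2 and 2.5, this supremum equals $c_*$ for unconstrained problems when $\phi\ge1$. If the feasible set also varies, it equals $c_*$ when $\phi=1$. In the remaining cases, it lies in $[c_*,1/\mu]$.

## 3. Examples and discussion

The operator of Theorem 2.5 is not a gradient. If the global bound (b) is not required, the same run can be produced by convex minimization.

**Theorem 3.1.** *Let $\dim\mathcal H=\infty$, $\mathcal C=\mathcal H$, and $\varepsilon\in(0,1)$. For any admissible parameters and starting points, there is a strongly convex $C^\infty$ function $F:\mathcal H\to\mathbb R$ whose minimizer has norm one and whose gradient is sequentially weakly continuous and bounded on bounded sets, such that Algorithm 1.1 with $Q=\nabla F$ never stops and satisfies $\limsup_n\|x_n\|\le\varepsilon$.*

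*Proof.* Take $m=m_0$. By the scaling in the proof of Theorem 2.5, with $R=m/\Gamma$, it suffices to realize the run of Lemma 2.3 with $\zeta=1$ and a minimizer of norm $\Gamma/m$.

Let $S=\sup_n\|Gv_n\|$. Choose $K>0$ so that $\alpha E^2-2SE>\gamma S^2$ for all $E\ge K/2$. Put $\omega_0\equiv1$ and $\Pi_0=0$. The other $\omega_j$ have a common radial profile, constant near zero and infinity. So there is $C$, independent of $j$, with
$$|D\omega_j\xi|\le C\|\Pi_j\xi\|,\qquad|D^2\omega_j(\xi,\xi)|\le C\|\Pi_j\xi\|^2.$$
Choose $r>0$, and then $0<r_j\le r/2$, so that
$$K(C+C^2)r\le\frac14,\qquad K\sum_{j\ge0}\left(\frac{4r_j^2L_j^2}r+r_jL_j\right)\le\frac14.$$
The functions $g_j(t)=\int_0^t\sigma(y/r_j)\exp(-y/r)\,dy$ vanish on $(-\infty,0]$ and satisfy
$$0\le g_j\le r,\qquad0\le g_j'\le1,\qquad g_j''\ge-1/r,\qquad g_j'(r_j)\ge1/2.$$
With $M=1+4K/r$, define
$$F(x,t)=F_0(x)+\frac M2\|t\|^2+K\sum_{j\ge0}\omega_j(u)\,g_j(t_j+r_jf_j(u)).$$

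The sum is locally finite, so $F$ is $C^\infty$. At most $16\|u\|^2/c_0^2$ indices satisfy $\|\Pi_ju\|>c_0/4$, and $\sum_jr_jL_j<\infty$. Hence $\nabla F$ is bounded on bounded sets. Each partial derivative of the sum is a uniformly convergent series of continuous functions of finitely many coordinates. Thus $\nabla F$ is sequentially weakly continuous.

For a direction $(\xi,y)\in U\oplus Y$, put $z_j=y_j+r_jDf_j\xi$. The second derivative of the $j$th summand is at least
$$-Cr\|\Pi_j\xi\|^2-2C\|\Pi_j\xi\||z_j|-\frac{z_j^2}r-r_jL_j\|\xi\|^2,$$
which is in turn at least
$$-(C+C^2)r\|\Pi_j\xi\|^2-\frac4ry_j^2-\left(\frac{4r_j^2L_j^2}r+r_jL_j\right)\|\xi\|^2.$$
Multiplying by $K$ and summing gives the lower bound $-\frac12\|\xi\|^2-(M-1)\|y\|^2$. So $F$ is $m$-strongly convex.

If $u\in\mathcal Z$, then $\nabla F(x,0)=(Gx,0)$. In particular, the minimizer is $(0,\Gamma/m,0,0)$, and each planned $d_n$ passes the test. At a skipped point, some $j\ge0$ has $\omega_j=f_j=1$. There $\partial F/\partial t_j\ge K/2$, so $\|Qv_n-Qd\|\ge K/2$. The trial is rejected by (2.2) and the choice of $K$. As before, the algorithm follows the plan and never stops. □

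**Example 3.2.** Table 1 evaluates (2.1) for the parameters of [15, Example 3.2], where $\mu=0.1$. In all three cases, $c_*$ is the exact constant for unconstrained problems.

TABLE 1. The constant in the worst-case error $c_*\delta/m$

| Method in [15] | $(\mu,\phi)$ in Algorithm 1.1 | $c_*$ |
|---|---|---|
| Alg. 2.3 or 2.4, $\phi=1$ | $(0.1,\ 1)$ | $\sqrt{19}\approx4.36$ |
| Alg. 2.3, $\phi=1.5$ | $(0.1,\ 1.5)$ | $\sqrt{111/5}\approx4.71$ |
| Alg. 2.4, $\phi=0.8$ | $(0.08,\ 1.25)$ | $\sqrt{475/17}\approx5.29$ |

**Remark 3.3.** We add three comments on Theorems 2.5 and 3.1.

(1) Both operators are locally Lipschitz and satisfy every hypothesis of [15, Theorems 2.15 and 2.16] except uniform continuity. Inequality (b) of Theorem 2.5 is also a standard assumption under which mirror-prox with prescribed steps has convergence guarantees [6].

(2) The failure does not depend on inertia or on $\phi\ne1$. For $\rho=0$ and $\phi=1$, the sequence $\{v_n\}$ is, after shifting the index of $\theta_n$, that of [2, Algorithm 3.1] with the zero contraction. Both theorems apply to that method as well.

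(3) The anchor is what causes the failure. Take $\mathcal C=\mathcal H$ and $\theta_n=\rho=0$, and let $Q$ be continuous, strongly monotone, and bounded on bounded sets. Lemma 2.1(i) shows that $\|x_n-x^\dagger\|$ is nonincreasing, $\|x_n-d_n\|\to0$, and $\sum_n\chi_n\|d_n-x^\dagger\|^2<\infty$. If $\sum_n\chi_n=\infty$, this gives $x_n\to x^\dagger$. If $\sum_n\chi_n<\infty$, then $\{x_n\}$ is Cauchy and the last rejected trial points have the same limit. Lemma 2.1(iii) then gives $Qx_n\to0$, so again $x_n\to x^\dagger$. Thus the method without anchor and inertia solves both of our examples in norm.

## 4. Conclusions

We examined whether the Armijo-type methods of Tan and Li can be extended beyond uniformly continuous operators. The findings are: (1) in every infinite-dimensional Hilbert space, each admissible choice of parameters and starting points fails on some smooth strongly convex problem with sequentially weakly continuous gradient; (2) for continuous $m$-strongly monotone operators that are uniformly continuous up to $\delta$, the asymptotic error is $O(\delta/m)$, and in infinite dimensions this order is attained for small $m$; and (3) the best constant is (2.1) for unconstrained problems with $\phi\ge1$, and over all feasible sets when $\phi=1$. We have not determined the best constant for $\phi<1$, or for constrained problems with $\phi>1$.
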